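# Limits of acceleration for proximal augmented Lagrangian methods with a separable nonsmooth term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Chen, Dai and Liu recently proposed a linearized Augmented Lagrangian Method (ALM) for minimizing $f+p$ subject to $Ax=b$, and asserted an $\mathcal O(1/k^2)$ rate without strong convexity. For general convex $f$ that rate is unattainable. We determine what is attainable when $f$ is coordinate separable, a saddle point exists, and a bound $\chi$ on a condition number of $A$ is known. For every smooth convex $p$, we construct a linearized ALM whose Lagrangian residual, objective gap and constraint violation are $\mathcal O(\chi^2/k^2)$ for large $k$, with no logarithmic factor and no growth condition. Its numbers of gradients and matrix-vector products have optimal order among first-order methods with scalar coefficients.

Our main lower bound concerns the most favorable case, in which $p=0$ and $f$ is also strongly convex. For $\chi\ge4$ and small $\varepsilon$, every method with scalar coefficients, however adaptive, needs $\Omega(\chi\log^2(1/\varepsilon)/\log\chi)$ proximal evaluations in the worst case. This is tight up to the factor $\log\chi$. For fixed $\chi$, the best worst-case rate of these methods is therefore $\exp(-\Theta(\sqrt k))$.

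**Keywords:** Augmented Lagrangian method, Lower complexity bound, Separable function, Rational approximation

**Mathematics Subject Classification (2010):** 65Y20, 90C25, 41A20

## 1 Introduction

Given a nonzero matrix $A\in\mathbb R^{n\times m}$ and a vector $b\in\mathbb R^n$, consider the problem

$$\min_{x\in\mathbb R^m}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. } Ax=b, \tag{1.1}$$

where $f$ is closed, proper and convex, and $p$ is convex with an $L$-Lipschitz gradient on $\mathbb R^m$. We assume that $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$, and write $\theta^*=\theta(x^*)$. After rescaling, we take $L=1$ and $\|A\|\le1$.

We call $f$ *separable* if $f(x)=\sum_i f_i(x_i)$. Examples are the $\ell_1$ norm, the elastic net and the indicator of a box. The smooth term $p$ may couple all coordinates.

### 1.1 Mathematical notation

Norms are Euclidean unless indicated, $\|x\|_G^2=x^\top Gx$, and $\mathbf{prox}_{sf}(z)$ minimizes $f+\frac1{2s}\|\cdot-z\|^2$. The *Lagrangian residual* of $x$ is $\mathcal L(x,\lambda^*)-\theta^*\ge0$. We write $w\sqsubseteq v$ if each $w_i$ lies between $0$ and $v_i$. Put

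$$\chi(A)=\max\{1/\sigma_{\min}(A_B): A_B \text{ consists of linearly independent columns of } A\}\ge1,$$

and let $\chi$ be a known upper bound on $\chi(A)$. Condition numbers of this kind are classical [8, 20].

For a convex function $F$, a pair $(x,\lambda)$ *has residuals* $(e,g)$ if

$$e=Ax-b\qquad\text{and}\qquad g\in\partial F(x)+A^\top\lambda .$$

A *KKT pair* is a pair with residuals $(\mathbf 0,\mathbf 0)$.

### 1.2 Related work

Bai, Chen, Dai and Liu [3] combined Nesterov acceleration, relaxation and an indefinite proximal term. Their method, AP-ALM, can be written as

$$\begin{cases}u_{k+1}=\mathbf{prox}_{s_kf}\big(u_k-s_k[\nabla p(\bar x_k)+A^\top\lambda_k+\beta t_kA^\top(Au_k-b)]\big),\\ x_{k+1}=\frac{\alpha}{t_k}u_{k+1}+\big(1-\frac\alpha{t_k}\big)x_k,\\ \lambda_{k+1}=\lambda_k+\alpha\gamma\beta t_k(Au_{k+1}-b),\end{cases}\tag{1.2}$$

where $s_k=1/(r\tau_kt_k)$, $\tau_k>1/2$, $t_k\ge\alpha$ and $\bar x_k=\frac\alpha{t_k}u_k+(1-\frac\alpha{t_k})x_k$. Their $\mathcal O(1/k^2)$ theorem assumes

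$$(t_k^2-t_{k-1}^2)(\tau_kr\mathbf I-\beta A^\top A)\preceq\mu_ft_{k-1}\mathbf I,\tag{1.3}$$

where $\mu_f$ is the convexity modulus of $f$. If $\mu_f=0$ and $t_k$ increases, (1.3) forces $A$ to be injective. Remark 3.1 of [3] states that (1.3) can then be removed. Section 4.1 shows that it cannot.

Ouyang and Xu [15] proved that $1/k$ is the best general rate for convex problems of the form (1.1), and $1/k^2$ for strongly convex ones. Recent inexact ALMs attain the convex bound [21]. For smooth objectives, acceleration is possible with constants involving the singular values of $A$ [5, 7], but those results do not cover a general nonsmooth term.

For fully separable objectives, Hochbaum and Shanthikumar [9] obtained logarithmic dependence on the accuracy by solving a sequence of linear programs. Cole, Hertrich, Tao and Végh [6] gave a first-order method for linear programming whose cost is polynomial in the dimension and a circuit imbalance measure of $A$, and cubic in $\log(1/\varepsilon)$. Neither work treats a coupling term $p$. Using such a solver inside an inexact accelerated proximal gradient method [19] would add logarithmic factors to every iteration.

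This leaves two questions. *Does separability of $f$ alone permit the rate asserted in [3]? When the whole objective is separable and strongly convex, as in the signal reconstruction model of [3], how far can that rate be improved?*

### 1.3 Methodology and contribution

Our lower bounds apply to the following class.

**Definition 1.1** *A scalar-step method starts from the primal vector $\mathbf 0$ and the dual vectors $\mathbf 0,b$. From available vectors it forms linear combinations, $Ax$, $A^\top\lambda$, $\nabla p(x)$ and $\mathbf{prox}_{sf}(x)$ with $s>0$. It outputs an available primal vector. The coefficients and stepsizes are scalars chosen in any way, even with full knowledge of the instance.*

The class contains (1.2) started at zero, and it allows line searches, adaptive penalties and restarts. It excludes coordinatewise stepsizes.

Our method uses an inner solver for a separable objective $F$. Let $\mathcal S_\beta(u,\lambda)=(u^+,\lambda^+)$ be the linearized ALM step

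$$u^+=\mathbf{prox}_{F/(2\beta)}\Big(u-\tfrac1{2\beta}A^\top[\lambda+\beta(Au-b)]\Big),\qquad\lambda^+=\lambda+\beta(Au^+-b).$$

---

**Algorithm 1.1** *Inner solver* $\mathrm{Grid}(F,y,J)$.

Parameters: $M=\lceil160\chi\rceil$ and $\beta_{ij}=128^{i-j}$.
Initialization: $x_{0j}=y$ and $\lambda_{i0}=\mathbf 0$ for all $i,j$.

**for** $i=1,\dots,J$ and $j=1,\dots,J$ **do**

1. $z_0=(x_{i-1,j},\lambda_{i,j-1})$.
2. For $l=0,\dots,M-1$, set $w_l=\mathcal S_{\beta_{ij}}(z_l)$ and $z_{l+1}=\frac1{l+2}z_0+\frac{l+1}{l+2}(2w_l-z_l)$.
3. $(x_{ij},\lambda_{ij})=w_{M-1}$.

**end**; output $(x_{JJ},\lambda_{JJ})$.

---

The main method alternates accelerated ALM stages with calls of this solver on the separable model

$$F_y(x)=f(x)+p(y)+\langle\nabla p(y),x-y\rangle+\tfrac12\|x-y\|^2\ \ge\ \theta(x).$$

A proximal evaluation of $F_y$ reduces to one of $f$.

---

**Algorithm 1.2** *Accelerated ALM with recalibrated multipliers.*

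Parameters: integers $S\ge1$ and $J\ge14+3\log_2\chi$, and $T=\lceil40\chi\rceil$.
Initialization: $y^0=\mathbf 0$ and $(x^0,\lambda^0)=\mathrm{Grid}(F_{y^0},y^0,J)$.

**for** $s=1,\dots,S$ **do**

1. Set $N=2^{s+2}$, $\beta=\frac{2T}{N(N+1)}$, $x_0=v_0=u=\mathbf 0$ and $\lambda=\lambda^{s-1}$.
2. For $t=1,\dots,N$:
   - set $\bar x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}v_{t-1}$;
   - replace $(u,\lambda)$, $T$ times in succession, by
   $$u^+=\mathbf{prox}_{\frac{t}{2T+2}f}\Big(\tfrac{v_{t-1}+Tu}{T+1}-\tfrac t{2T+2}\big[\nabla p(\bar x_t)+A^\top(\lambda+\beta t(Au-b))\big]\Big),$$
   $$\lambda^+=\lambda+\beta t(Au^+-b);$$
   - let $v_t$ be the mean of these $T$ points $u^+$, and set $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}v_t$.
3. Set $y^s=x_N$ and $(x^s,\lambda^s)=\mathrm{Grid}(F_{y^s},y^s,J)$.

**end**; output $x^S$.

---

Algorithm 1.2 is a scalar-step method. One *step* is one update of $(u,\lambda)$, which costs one proximal evaluation and at most three products with $A$ or $A^\top$. Our contributions are as follows.

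- **Acceleration without strong convexity.** For separable $f$, Algorithm 1.2 attains $\mathcal O(\chi^2/k^2)$ in the three measures of [3] once $k\ge C\chi\log^3(2\chi)$ (Corollary 3.1). A point with gap $\mathcal O(1/k^2)$ determines $\nabla p(x^*)$ to within $\mathcal O(1/k)$. Separability turns this into a comparably accurate multiplier, which removes the usual $1/k$ term from the next stage. Only $\mathcal O(\log k)$ inner solves are needed.

- **A root-exponential lower bound.** Even for separable, $1$-strongly convex $f$ and $p=0$, scalar-step methods need $\Omega(\chi\log^2(1/\varepsilon)/\log\chi)$ proximal evaluations for $\chi\ge4$ and small $\varepsilon$ (Theorem 3.2 and Corollary 3.2). Polynomial approximation is a standard source of lower bounds [1]. Here the approximants are rational, and we use Newman's idea [14] of averaging over scales. The new ingredient is a family of $2\times2$ blocks on which each proximal evaluation has an effect of order $1/\chi$, concentrated on about $\log\chi$ scales.

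- **Optimality of the counts and of the hypothesis.** Section 4.2 adapts standard chain constructions [13, 15, 18]. For scalar-step methods, neither the gradient count nor the product count of Algorithm 1.2 can be improved in order. Separability into pairs of coordinates does not suffice.

## 2 Technical preliminaries

The first two lemmas are forms of the conformal decomposition and proximity arguments of [8, 9, 17]. We prove the versions that we need.

**Lemma 2.1** *(i) For every $v$ there is $w\sqsubseteq v$ with $Aw=Av$ and $\|w\|\le\chi\|Av\|$.*

*(ii) For every $c$ and $\nu$ there is $\nu'$ with $c-A^\top\nu'\sqsubseteq c-A^\top\nu$ and $\|\nu'\|\le\chi\|c\|$.*

Proof. In (i) let $\mathcal V=\ker A$. In (ii) let $\mathcal V=\operatorname{range}A^\top$ and $v=c-A^\top\nu$. Choose $w\in v+\mathcal V$ with $w\sqsubseteq v$ and least $\ell_1$ norm. Let $Q$ consist of the points $w'\in v+\mathcal V$ that vanish where $w$ does and satisfy $w'_iw_i\ge0$ elsewhere.

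If $Q$ had a nonzero recession direction $z$, then $w-\epsilon z$ would contradict minimality for small $\epsilon>0$. Hence $w$ is a convex combination of vertices of $Q$, and it suffices to prove the norm bounds at a vertex $w'$. No nonzero vector of $\mathcal V$ is supported within the support of $w'$.

In (i), the columns on that support are therefore independent, so $\|w'\|\le\chi\|Av\|$. In (ii), the columns off that support span $\operatorname{range}A$. Choose a basis $A_B$ among them, and write $w'=c-A^\top\nu'$ with $\nu'\in\operatorname{range}A$. Then $A_B^\top\nu'=c_B$, so $\|\nu'\|\le\chi\|c\|$. ■

In the next three statements, $F$ is closed, proper, convex and separable.

**Lemma 2.2** *If $(x,\lambda)$ has residuals $(e,g)$ and $(x',\lambda')$ has residuals $(e',g')$, then some pair $(\tilde x,\tilde\lambda)$ has residuals $(e',g)$ and satisfies*

$$\|\tilde x-x\|\le\chi\|e-e'\|,\qquad\|\tilde\lambda-\lambda'\|\le\chi\|g-g'\|.$$

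Proof. Let $V(c)=\inf\{F(z)-\langle g,z\rangle:Az=c\}$. On $\{Az=c\}$, the objective differs by a constant from $F(z)-\langle g-A^\top\lambda,z\rangle$. This is a sum of convex functions of one variable, minimized at the coordinates of $x$.

By Lemma 2.1(i) applied to $z-x$, the infimum may be restricted to $\|z-x\|\le\chi\|c-Ax\|$. Compactness shows that the convex function $V$ is proper and lower semicontinuous. It also shows that the finite value $V(Ax')$ is attained at some $\tilde x$ satisfying the first bound.

The Fenchel–Moreau theorem now gives

$$-V(Ax')=\inf_\nu\ \{F^*(g-A^\top\nu)+\langle\nu,Ax'\rangle\}.$$

Up to a constant, this objective is $F^*(\zeta)-\langle x',\zeta\rangle$ at $\zeta=g-A^\top\nu$. It is separable in $\zeta$ and minimized at $g'-A^\top\lambda'$. By Lemma 2.1(ii), applied to $g-g'$ and $\nu-\lambda'$, the infimum is attained at some $\tilde\lambda$ satisfying the second bound. Equality of the two optimal values reads

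$$F(\tilde x)+F^*(g-A^\top\tilde\lambda)=\langle g-A^\top\tilde\lambda,\tilde x\rangle,$$

that is, $g-A^\top\tilde\lambda\in\partial F(\tilde x)$. ■

Put $\mathcal D=\beta(2\mathbf I-A^\top A)$, so that $\beta\mathbf I\preceq\mathcal D\preceq2\beta\mathbf I$, and define

$$\|(x,\lambda)\|_\beta^2=\|x\|_{\mathcal D}^2+\|\lambda\|^2/\beta,\qquad |(e,g)|_\beta^2=\beta\|e\|^2+\|g\|_{\mathcal D^{-1}}^2.$$

The next lemma is the Halpern estimate of [10, 12] relative to an inexact solution; compare [16].

**Lemma 2.3** *Let $\tilde w$ have residuals $(\tilde e,\tilde g)$, and put $D=\|z_0-\tilde w\|_\beta$ and $\delta=|(\tilde e,\tilde g)|_\beta$. The point $w_{M-1}$ produced by step 2 of Algorithm 1.1 with penalty $\beta$ has residuals $(e,g)$ such that*

$$|(e,g)|_\beta\le\delta+D/M,\qquad\|w_{M-1}-\tilde w\|_\beta\le D+M\delta.$$

Proof. Use the inner product of $\|\cdot\|_\beta$ throughout. By the definition of $\mathcal S_\beta$, the point $w_l$ has residuals $(e_l,g_l)$ with $q_l:=z_l-w_l=(\mathcal D^{-1}g_l,-\beta e_l)$. Define $\tilde q$ from $(\tilde e,\tilde g)$ in the same way, so that $\|\tilde q\|=\delta$. Monotonicity of $\partial F$ gives $\langle q-q',w-w'\rangle\ge0$ for any two such pairs.

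With $\tilde z=\tilde w+\tilde q$, it follows that

$$\|w_l-\tilde w\|\le\|z_l-\tilde z\|,\qquad\|2w_l-z_l-\tilde z\|\le\|z_l-\tilde z\|+2\delta.$$

Induction gives $\|z_l-\tilde z\|\le\|z_0-\tilde z\|+l\delta$, which proves the second bound.

Let $c_l=w_l-z_0$ and $V_l=(l+1)^2\|q_l\|^2+(l+1)\langle q_l,c_l\rangle$. The update reads $(l+2)(c_{l+1}+q_{l+1})=(l+1)(c_l-q_l)$, and hence

$$V_l-V_{l+1}=(l+1)(l+2)\langle q_{l+1}-q_l,c_{l+1}-c_l\rangle\ge0.$$

Since $V_0=0$, the last pair $(w,q)$ satisfies

$$M\|q\|^2\le\langle q,z_0-w\rangle\le\langle q,z_0-\tilde w\rangle+\langle\tilde q,\tilde w-w\rangle\le D\|q\|+\delta(D+M\delta).$$

Thus $M(\|q\|^2-\delta^2)\le D(\|q\|+\delta)$, which gives the first bound. ■

The following estimate is a tool for Theorem 3.1 and a benchmark for Theorem 3.2.

**Proposition 2.1** *Let $(x^\sharp,\lambda^\sharp)$ be a KKT pair for $F$, and let $R\ge\max\{\|y-x^\sharp\|,\|\lambda^\sharp\|\}$. The output $(x,\lambda)$ of $\mathrm{Grid}(F,y,J)$, obtained in $MJ^2$ steps, has residuals with $\|e\|,\|g\|\le8^{-J}R$. Moreover,*

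$$\|x-x^\sharp\|,\ \|\lambda-\lambda^\sharp\|\le6\chi4^JR,\qquad F(x)+\langle\lambda^\sharp,e\rangle-F(x^\sharp)\le12\chi2^{-J}R^2.$$

Proof. Put $a_{ij}=4^j32^{-i}R$, so that $a_{ji}=\beta_{ij}a_{ij}$. We show by induction that the pair at $(i,j)$ has residuals with $\|e\|\le a_{ij}$ and $\|g\|\le a_{ji}$.

Write $a=a_{ij}$ and $\beta=\beta_{ij}$. Apply Lemma 2.2 to the pairs at $(i-1,j)$ and $(i,j-1)$, using $(x^\sharp,\lambda^\sharp)$ when an index is zero. We obtain $\tilde w=(\tilde x,\tilde\lambda)$ with $\|\tilde e\|\le a/4$, $\|\tilde g\|\le\beta a/4$ and

$$\|\tilde x-x_{i-1,j}\|\le32.25\chi a,\qquad\|\tilde\lambda-\lambda_{i,j-1}\|\le32.25\chi\beta a.$$

For $i=1$ the first distance is at most $R+\chi a/4$, and $R\le32a$, so the bound still holds. The case $j=1$ is symmetric.

In Lemma 2.3 we thus have $\delta\le a\sqrt{\beta/8}$ and $D\le56\chi a\sqrt\beta$. Hence

$$|(e,g)|_\beta\le(8^{-1/2}+0.35)a\sqrt\beta\le a\sqrt{\beta/2},$$

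which completes the induction.

The same lemma gives $\|w_{M-1}-z_0\|_\beta\le2D+M\delta\le169\chi a\sqrt\beta$. Therefore $\|x_{ij}-x_{i-1,j}\|\le169\chi a_{ij}$ and $\|\lambda_{ij}-\lambda_{i,j-1}\|\le169\chi a_{ji}$. Summing along the last column and the last row bounds both distances by $R+\frac{169}{31}\chi4^JR\le6\chi4^JR$. Finally, the subgradient inequality bounds the last quantity in the statement by $\langle g,x-x^\sharp\rangle-\langle\lambda-\lambda^\sharp,e\rangle$. ■

The lower bound uses a discrete Bernstein–Walsh estimate. Put $\bar k=k+1$ and

$$\mathcal U=\{i/(2\bar k^3):i=0,1,\dots,2\bar k^5\}\subset[0,\bar k^2].$$

**Lemma 2.4** *Let $k\ge1$, $0<\eta\le1/4$ and $\rho_1,\dots,\rho_k\ge1$. Suppose that $r(u)=P(u)/\prod_{j=1}^k(u+\rho_j)$, where $P$ is a real polynomial of degree at most $\bar k$, and that $r(-\eta)=1$. Then*

$$\max_{u\in\mathcal U}|r(u)|\ge\frac1{25}\exp\Big(-3\sqrt\eta\sum_{j=1}^k\rho_j^{-1/2}\Big).$$

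Proof. Substitute $u=z^2/(1+z^2/\bar k^2)$, which maps the real line onto $[0,\bar k^2)$. As a function of $z$, $r$ is bounded at infinity and has denominator $\prod_{j=0}^k(z^2+c_j^2)$, where $c_0=\bar k$ and $c_j^{-2}=\rho_j^{-1}+\bar k^{-2}$ for $j\ge1$. The value $u=-\eta$ corresponds to $z=\mathrm ic$, where $c^{-2}=\eta^{-1}+\bar k^{-2}$.

The product of $r$ and $\prod_{j=0}^k\frac{z-\mathrm ic_j}{z+\mathrm ic_j}$ is bounded and holomorphic in the upper half-plane, and has modulus $|r|$ on the real line. Since $c/c_j\le0.6$, the maximum principle gives

$$\max_{[0,\bar k^2]}|r|\ge\prod_{j=0}^k\frac{1-c/c_j}{1+c/c_j}\ge\exp\Big(-3\sum_{j=0}^k\frac c{c_j}\Big)\ge\exp\Big(-\frac32-3\sqrt\eta\sum_{j=1}^k\rho_j^{-1/2}\Big).$$

Now split $[0,\bar k^2]$ into intervals $I$ of length $1/\bar k$. On each, $\prod_j(u+\rho_j)$ varies by a factor at most $\mathrm e$, and Markov's inequality [4] gives $|P'|\le2\bar k^3\max_I|P|$. Every point of $I$ is within $1/(4\bar k^3)$ of $I\cap\mathcal U$, so $\max_{I\cap\mathcal U}|P|\ge\frac12\max_I|P|$. The claim follows from $2\mathrm e^{5/2}<25$. ■

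## 3 Main results

We first analyze one stage of Algorithm 1.2, then derive its rate, and finally prove the lower bound. Throughout this section, $f$ is separable.

### 3.1 Energy sequence and recalibration

**Lemma 3.1** *In stage $s$, for every $\nu\in\mathbb R^n$,*

$$\mathcal L(y^s,\nu)-\theta^*+\frac{T^2}4\|Ay^s-b\|^2\le\frac{4\|x^*\|^2}{N^2}+\frac{\|\nu-\lambda^{s-1}\|^2}{T^2}.$$

Proof. Put $W_t=t(t+1)/2$ and $G_t=2T\mathbf I-\beta t^2A^\top A$, so that $\mathbf 0\preceq G_t\preceq G_{t-1}$. Let $(u_t,\lambda_t)$ be the value of $(u,\lambda)$ after pass $t$. Define

$$\mathbf E_t=W_t[\mathcal L(x_t,\nu)-\theta^*]+\|v_t-x^*\|^2+\frac{\|u_t-x^*\|_{G_t}^2}{2T}+\frac{\|\lambda_t-\nu\|^2}{2\beta T},$$

where terms multiplied by $W_0=0$ are omitted.

Let $\ell_t$ be $\mathcal L(\cdot,\nu)$ with $p$ replaced by its linearization at $\bar x_t$. Since $x_t-\bar x_t=\frac2{t+1}(v_t-v_{t-1})$, smoothness and convexity give

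$$W_t\mathcal L(x_t,\nu)\le W_{t-1}\mathcal L(x_{t-1},\nu)+t\ell_t(v_t)+\|v_t-v_{t-1}\|^2.\tag{3.1}$$

Each inner update satisfies

$$\mathbf 0\in t[\partial f(u^+)+\nabla p(\bar x_t)+A^\top\lambda^+]+2(u^+-v_{t-1})+G_t(u^+-u).$$

Take the inner product with $u^+-x^*$ and use $\ell_t(x^*)\le\theta^*$ to obtain

$$\begin{aligned}t[\ell_t(u^+)-\theta^*]&+\|u^+-v_{t-1}\|^2+\|u^+-x^*\|^2\le\|v_{t-1}-x^*\|^2\\&+\tfrac12\big(\|u-x^*\|_{G_t}^2-\|u^+-x^*\|_{G_t}^2\big)+\tfrac1{2\beta}\big(\|\lambda-\nu\|^2-\|\lambda^+-\nu\|^2\big).\end{aligned}$$

The left side is convex in $u^+$. Averaging over the $T$ updates and using (3.1) gives $\mathbf E_t\le\mathbf E_{t-1}$.

Put $e=Ax_N-b$. Since $\beta TW_N=T^2$ and $W_Nx_N=\sum_t tv_t$, we have $\lambda_N=\lambda^{s-1}+T^2e$. Thus $\mathbf E_N\le\mathbf E_0$ implies

$$\mathcal L(x_N,\nu)-\theta^*\le\frac{2\|x^*\|^2}{W_N}+\langle\nu-\lambda^{s-1},e\rangle-\frac{T^2}2\|e\|^2.$$

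Young's inequality completes the proof. ■

For the analysis only, move the tangent of $p$ at $x^*$ into the separable term:

$$\bar p(x)=p(x)-p(x^*)-\langle\nabla p(x^*),x-x^*\rangle,\qquad\bar f=\theta-\bar p.$$

Then $\|\nabla\bar p\|^2\le2\bar p$, and $(x^*,\lambda^*)$ is a KKT pair for the separable function $\bar f$. Let $y^\sharp$ minimize $F_y$ subject to $Ax=b$, and define

$$d(\nu)=\inf_x\{\bar f(x)+\langle\nu,Ax-b\rangle\}\le\theta^*,\qquad\omega(y)=\|\nabla\bar p(y)\|+\|y^\sharp-y\|.$$

**Lemma 3.2** *If $\psi\ge0$ and $\mathcal L(y,\nu)-d(\nu)+\chi^2\|Ay-b\|^2\le\psi^2$ for some $\nu$, then*

$$F_y(y^\sharp)\le\theta^*+2\psi^2\qquad\text{and}\qquad\omega(y)\le5\psi.$$

Proof. Lemma 2.1(i), applied to $y-x^*$, gives a feasible point $z$ that lies coordinatewise between $x^*$ and $y$ and satisfies $\|z-y\|\le\chi\|Ay-b\|$.

The function $\Delta(x)=\bar f(x)+\langle\nu,Ax-b\rangle-d(\nu)$ is separable with infimum zero. It is therefore a sum of nonnegative convex functions of one variable. Consequently $\Delta(z)\le\Delta(x^*)+\Delta(y)$, that is, $\bar f(z)\le\theta^*+\Delta(y)$.

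The hypothesis gives $\Delta(y)+\bar p(y)+\|z-y\|^2\le\psi^2$. Hence

$$\begin{aligned}F_y(z)&=\bar f(z)+\bar p(y)+\langle\nabla\bar p(y),z-y\rangle+\tfrac12\|z-y\|^2\\&\le\theta^*+\Delta(y)+2\bar p(y)+\|z-y\|^2\le\theta^*+2\psi^2.\end{aligned}$$

Strong convexity gives $\theta^*\le F_y(y^\sharp)\le F_y(z)-\frac12\|z-y^\sharp\|^2$. Thus $\|z-y^\sharp\|\le2\psi$ and $\omega(y)\le(\sqrt2+3)\psi$. ■

Conversely, when $\omega(y)$ is small, the inner solver returns a multiplier close to a near-maximizer of $d$. Put $\kappa=\sqrt{\chi2^{-J}}$. The choice of $J$ ensures $\kappa\le1/(128\chi)$.

**Lemma 3.3** *Suppose $\omega(y)\le\bar\omega$. Put $R=\|\lambda^*\|+\chi\bar\omega$, $\delta=\kappa R$ and $(x,\lambda)=\mathrm{Grid}(F_y,y,J)$. Then*

$$\|Ax-b\|\le8^{-J}R,\qquad\theta(x)\le F_y(y^\sharp)+13\delta^2,$$

*and some $\nu$ satisfies $\|\nu-\lambda\|\le\chi(\bar\omega+6\delta)$ and $\theta^*-d(\nu)\le8\delta^2$.*

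Proof. Apply Lemma 2.2 for $F_y$ to $(\arg\min F_y,\mathbf 0)$ and $(x^*,\lambda^*)$. This produces a KKT pair $(y^\sharp,\lambda')$ for $F_y$.

For $\bar f$, that pair has residuals $(\mathbf 0,g^\sharp)$, where $g^\sharp=y-y^\sharp-\nabla\bar p(y)$ has norm at most $\bar\omega$. Apply Lemma 2.2 for $\bar f$ to $(y^\sharp,\lambda')$ and $(x^*,\lambda^*)$. The primal point does not move, so we obtain a KKT pair $(y^\sharp,\lambda^\sharp)$ for $F_y$ with $\|\lambda^\sharp-\lambda^*\|\le\chi\bar\omega$.

Proposition 2.1 therefore applies with the stated $R$. It gives residuals with $\|e\|,\|g\|\le8^{-J}R\le\delta$, and

$$F_y(x)+\langle\lambda^\sharp,e\rangle-F_y(y^\sharp)\le12\delta^2.$$

Since $R\|e\|\le\delta^2$, the bound on $\theta(x)$ follows. Strong convexity also gives $\|x-y^\sharp\|\le5\delta$.

For $\bar f$, the pair $(x,\lambda)$ has residuals $(e,g')$, where $g'=g+y-x-\nabla\bar p(y)$ has norm at most $\bar\omega+6\delta$. Apply Lemma 2.2 to $(x^*,\lambda^*)$ and $(x,\lambda)$. We obtain $(\tilde x,\nu)$ with residuals $(e,\mathbf 0)$ and $\|\nu-\lambda\|\le\chi(\bar\omega+6\delta)$. Then

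$$d(\nu)=\bar f(\tilde x)+\langle\nu,e\rangle\ge\theta^*+\langle\nu-\lambda^*,e\rangle.$$

Finally, $\|\nu-\lambda^*\|\le\chi(2\bar\omega+6\delta)+6\chi4^JR\le8\chi4^JR$, because $\bar\omega,\delta\le R$. Multiplying by $\|e\|$ gives the last claim. ■

### 3.2 Convergence analysis

**Theorem 3.1** *Let $f$ be separable, $L=1$, $\|A\|\le1$ and $\chi\ge\chi(A)$, and let $(x^*,\lambda^*)$ be a saddle point. Algorithm 1.2 uses at most $2^{S+4}$ gradients and $2^{S+3}T+(S+1)MJ^2$ steps. Its output satisfies*

$$\begin{cases}\max\{\mathcal L(x^S,\lambda^*)-\theta^*,\ |\theta(x^S)-\theta^*|\}\le8\cdot4^{-S}\|x^*\|^2+128\chi2^{-J}\|\lambda^*\|^2,\\[2pt] \|Ax^S-b\|\le8^{-J}\big(3\chi\|x^*\|+2\|\lambda^*\|\big).\end{cases}$$

Proof. The counts follow by summing over the stages. Put $\psi_s=2^{-s}\|x^*\|+4\kappa\|\lambda^*\|$. We prove by induction that $\omega(y^s)\le5\psi_s$.

The proximal map of $\bar f$ plus the indicator of $\{Ax=b\}$ fixes $x^*$ and sends $y-\nabla\bar p(y)$ to $y^\sharp$. For $y=\mathbf 0$ we have $\|\nabla\bar p(y)\|\le\|x^*\|$, so nonexpansiveness gives $\|y^\sharp-x^*\|\le2\|x^*\|$. Hence $\omega(y^0)\le4\|x^*\|\le5\psi_0$.

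Assume the claim for $s-1$, and apply Lemma 3.3 with $\bar\omega=5\psi_{s-1}$. Then $\delta\le\kappa\|\lambda^*\|+\psi_{s-1}/24$. For the resulting $\nu$, Lemma 3.1 gives

$$\begin{aligned}\big[\mathcal L(y^s,\nu)-d(\nu)+\chi^2\|Ay^s-b\|^2\big]^{1/2}&\le\frac{2\|x^*\|}N+\sqrt8\,\delta+\frac{5\psi_{s-1}+6\delta}{40}\\&\le2^{-s-1}\|x^*\|+\frac{\psi_{s-1}}4+3\kappa\|\lambda^*\|=\psi_s.\end{aligned}$$

Lemma 3.2 now yields $\omega(y^s)\le5\psi_s$ and $F_{y^s}((y^s)^\sharp)\le\theta^*+2\psi_s^2$.

Apply Lemma 3.3 once more with $\bar\omega=5\psi_S$. Now $\delta\le\psi_S/3$ and $R\le3\chi\|x^*\|+2\|\lambda^*\|$, which gives the feasibility bound. Moreover,

$$\theta(x^S)-\theta^*\le2\psi_S^2+13\delta^2,\qquad|\langle\lambda^*,Ax^S-b\rangle|\le\delta^2.$$

Since the Lagrangian residual is nonnegative, both it and $|\theta(x^S)-\theta^*|$ are at most $4\psi_S^2$. This implies the stated bound. ■

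**Corollary 3.1** *There is an absolute constant $C$ with the following property. Under the assumptions of Theorem 3.1, for every $k\ge C\chi\log^3(2\chi)$, one can choose $S$ and $J$ from $k$ and $\chi$ so that Algorithm 1.2 uses at most $k$ steps and $Ck/\chi$ gradients, and*

$$\max\{\mathcal L(x^S,\lambda^*)-\theta^*,|\theta(x^S)-\theta^*|\}\le\frac{C\chi^2(\|x^*\|^2+\|\lambda^*\|^2)}{k^2},\qquad\|Ax^S-b\|\le\frac{C\chi^2(\|x^*\|+\|\lambda^*\|)}{k^2}.$$

Proof. Take $J=2S+\lceil14+3\log_2\chi\rceil$. If $2^S\ge\log^3(2\chi)$, then $(S+1)J^2=\mathcal O(2^S)$, so the number of steps is at most $C_1\chi2^S$ for an absolute constant $C_1$. Choose the largest $S$ with $C_1\chi2^S\le k$. ■

**Remark 3.1** For a totally unimodular matrix $A_0$, the inverse of every nonsingular square submatrix has entries in $\{0,\pm1\}$. After normalization, one may thus take $\chi=\|A_0\|\operatorname{rank}A_0$. This covers network flow constraints. It also covers anisotropic total variation reconstruction, written with the constraint $Dx-z=\mathbf 0$ for an oriented incidence matrix $D$.

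### 3.3 A root-exponential lower bound

**Theorem 3.2** *Let $\chi\ge4$, $k\ge1$ and $\Gamma=5+\log_2\chi$. There is an instance of (1.1), of dimension polynomial in $k$, in which $p=0$, $f$ is a separable $1$-strongly convex quadratic, $AA^\top=\mathbf I$, $\chi(A)\le\chi$ and $\|x^*\|,\|\lambda^*\|\le1$, with the following property. The output $x$ of every scalar-step method that uses at most $k$ proximal evaluations, and any number of products with $A$ and $A^\top$, satisfies*

$$\|x-x^*\|\ge\frac{\exp\big(-7\sqrt{k\Gamma/\chi}\big)}{300\,\chi^2(k+1)^7}.$$

Proof. *The instance.* Put

$$\eta=4/\chi^2,\qquad\zeta=\sqrt{k\Gamma/\chi},\qquad U=\lceil2\zeta\rceil,\qquad\xi=(2\bar k^7\chi^26^U)^{-1}.$$

For $u\ge0$, define

$$K(u)=\begin{pmatrix}u+\eta&h(u)\\h(u)&u+2\end{pmatrix},\qquad h(u)=\sqrt{(u+\eta)(u+2)-\eta}.$$

The determinant of $K(u)$ equals $\eta$ for every $u$. For each $u\in\mathcal U$ and each scale $\sigma_l=\bar k^2\chi^24^l$, $0\le l<U$, form the block

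$$\min_{z\in\mathbb R^2}\ \sigma_l\big[\tfrac12z^\top K(u)z-\xi(u+\eta)z_1\big]\qquad\text{s.t. } z_2=0.\tag{3.2}$$

Its solution is $(\xi,0)$, with multiplier $-\xi\sigma_lh(u)$. The instance is the direct sum of these blocks, each written in an orthonormal eigenbasis of $K(u)$. In those coordinates, $f$ is separable and $AA^\top=\mathbf I$.

Since $\operatorname{tr}K(u)\le3\bar k^2$, the least eigenvalue of $\sigma_lK(u)$ is at least $\sigma_l\eta/(3\bar k^2)\ge1$. Also $\sigma_lh(u)\le\bar k^4\chi^24^U$, and there are at most $3\bar k^5U$ blocks. As $\sqrt U\,4^U\le6^U$, the choice of $\xi$ gives $\|x^*\|,\|\lambda^*\|\le1$.

In the eigenbasis, the constraint row of a block is $(\sin\vartheta,\cos\vartheta)$. The squared difference of the eigenvalues of $K(u)$ is $(2-\eta)^2+4h^2$, and it also equals $h^2/(\sin\vartheta\cos\vartheta)^2$. Since $h^2\ge\eta$,

$$\frac1{\sin^2\vartheta}+\frac1{\cos^2\vartheta}=4+\frac{(2-\eta)^2}{h^2}\le\chi^2+\eta.$$

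Each term on the left is at least $1$, so each is at most $\chi^2$. Hence $\chi(A)\le\chi$.

*The form of the output.* The operations of Definition 1.1 commute with orthogonal changes of coordinates, so we may work in the coordinates of (3.2). Fix a run of the method, and let $s_1,\dots,s_k$ be its stepsizes, adding unused evaluations if necessary. However its scalars were chosen, they are the same in all blocks. For $y>0$,

$$(\mathbf I+yK(u))^{-1}=\frac1{2y(u+\rho(y))}\begin{pmatrix}1+y(u+2)&-yh\\-yh&1+y(u+\eta)\end{pmatrix},\qquad\rho(y)=1+\frac\eta2+\frac1{2y}+\frac{\eta y}2.\tag{3.3}$$

Fix $l$. We claim that after $j$ proximal evaluations, every available primal vector has the form

$$\frac{u+\eta}{\prod_{i\le j}(u+\rho(s_i\sigma_l))}\begin{pmatrix}P_1(u)\\h(u)P_2(u)\end{pmatrix},\qquad\deg P_1\le j,\quad\deg P_2\le j-1,\tag{3.4}$$

on the blocks of scale $\sigma_l$, and every dual vector has the form of the second entry.

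This holds initially, because $b=\mathbf 0$. Linear combinations and products with $A$ or $A^\top$ preserve it. With $y=s_{j+1}\sigma_l$, the next proximal evaluation adds $(y\xi(u+\eta),0)^\top$, which has the form (3.4), and then multiplies by (3.3). Since $h^2$ is a quadratic polynomial, the result has the form (3.4) for $j+1$.

Consequently, on the blocks of scale $\sigma_l$, the relative error $r(u)=1-z_1/\xi$ of the output satisfies the hypotheses of Lemma 2.4 with $\rho_j=\rho(s_j\sigma_l)$.

*Choosing the scale.* By (3.3),

$$\rho(y)^{-1/2}\le\min\big\{1,\sqrt{2y},\sqrt{2/(\eta y)}\big\}.$$

For any $s>0$, at most $1+\log_2\chi$ of the numbers $s\sigma_l$ lie in $[1/2,2/\eta]$. Outside this interval, the bounds form two geometric series with ratio $1/2$, each of sum at most $2$. Thus $\sum_l\rho(s\sigma_l)^{-1/2}\le\Gamma$.

Averaging over the $U$ scales gives some $l$ with $\sum_j\rho(s_j\sigma_l)^{-1/2}\le k\Gamma/U$. For this $l$, Lemma 2.4 yields

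$$\|x-x^*\|\ge\frac\xi{25}\exp\Big(-\frac{6k\Gamma}{\chi U}\Big)\ge\frac\xi{25}\mathrm e^{-3\zeta}.$$

The inequality $6^U\le6\mathrm e^{4\zeta}$ completes the proof. ■

**Corollary 3.2** *Consider all instances, of any dimension, with $p=0$, $f$ separable and $1$-strongly convex, $\|A\|\le1$, $\chi(A)\le\chi$ and $\|x^*\|,\|\lambda^*\|\le1$. Let $k(\varepsilon)$ be the least number of proximal evaluations with which a scalar-step method guarantees a Lagrangian residual at most $\varepsilon$. There are absolute constants $c,C,C_0>0$ such that, for $\chi\ge4$ and $0<\varepsilon\le\chi^{-C_0}$,*

$$c\,\frac{\chi\log^2(1/\varepsilon)}{\log\chi}\le k(\varepsilon)\le C\chi\log^2(1/\varepsilon).$$

Proof. Proposition 2.1 with $y=\mathbf 0$ and $J=\lceil\log_2(12\chi/\varepsilon)\rceil$ gives the upper bound for all $\varepsilon\le1/\chi$.

By strong convexity, a residual at most $\varepsilon$ implies $\|x-x^*\|\le\sqrt{2\varepsilon}$. For large $C_0$, the upper bound ensures $300\sqrt2\,\chi^2(k(\varepsilon)+1)^7\le\varepsilon^{-1/4}$. Theorem 3.2 then gives $7\sqrt{k(\varepsilon)\Gamma/\chi}\ge\frac14\ln(1/\varepsilon)$. ■

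## 4 Worst-case examples

This section tests AP-ALM, and then all scalar-step methods, on explicit problems.

### 4.1 AP-ALM without strong convexity

Take $f(z_1,z_2)=z_1^4$, $p=0$, $A=(0,1)$ and $b=0$. Start (1.2) from $x_1=u_1=(1,0)^\top$ and $\lambda_1=0$. Then $\lambda_k=0$ and $u_k=(a_k,0)^\top$, where $a_k=a_{k+1}(1+4s_ka_{k+1}^2)$. Hence

$$\frac1{a_{k+1}^2}-\frac1{a_k^2}=\frac{8s_k(1+2s_ka_{k+1}^2)}{(1+4s_ka_{k+1}^2)^2}\le8s_k.$$

The Nesterov rule in [3, Lemma 3.3] gives $t_k\ge\alpha(k+1)/2$, so $s_k\le4/(\alpha r(k+1))$. The sequence $a_k$ decreases, and $x_k$ is a convex combination of $u_1,\dots,u_k$. Therefore

$$\theta(x_k)-\theta^*\ge a_k^4\ge\Big(1+\frac{32\ln k}{\alpha r}\Big)^{-2}.$$

Thus (1.3) cannot be removed, even for separable $f$. The example does not contradict the theorem of [3] under that hypothesis.

### 4.2 Optimality of Algorithm 1.2 and the need for separability

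The first example adapts the path construction of Scaman et al. [18] to Nesterov's quadratic [13].

**Proposition 4.1** *For integers $q,\ell\ge1$, there is an instance with $f=0$, $L=1$, $\|A\|\le1$, $\chi(A)\le6\ell$ and $\|\lambda^*\|\le3\ell\|x^*\|/q$ that has the following property. Every scalar-step method that uses fewer than $q$ gradients, or fewer than $q\ell$ products with $A^\top$, has Lagrangian residual at least $\|x^*\|^2/(32q^2)$.*

Proof. Arrange the coordinates in $2q-1$ consecutive groups of length $3\ell$. Within each group, impose $(x_i-x_{i+1})/2=0$. Then $\|A\|\le1$. A vector $v$ supported on independent columns vanishes somewhere in each group, so telescoping gives $\|v\|\le6\ell\|Av\|$.

Let $H_j$ and $T_j$ be the vectors of the first and last $\ell$ coordinates of group $j$. With $T_0=\mathbf 1$ and $H_{2q}=\mathbf 0$, define the $1$-smooth function

$$p(x)=\frac14\sum_{j=0}^{2q-1}\|T_j-H_{j+1}\|^2.$$

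The solution equals $1-j/(2q)$ on group $j$. Direct calculation gives $\|x^*\|^2\le2q\ell$ and $\|\nabla p(x^*)\|\le\|x^*\|/(2q)$. Lemma 2.1(ii) then gives the multiplier bound. The Lagrangian residual is

$$\frac14\sum_{j=0}^{2q-1}\Big\|T_j-H_{j+1}-\frac{\mathbf 1}{2q}\Big\|^2.$$

Follow the last coordinate at which some available vector is nonzero. Entering a new group requires a gradient, and crossing its middle third requires at least $\ell$ products with $A^\top$. Under either restriction, $T_j=H_{j+1}=\mathbf 0$ for all $j\ge q$. These $q$ terms contribute $\ell/(16q)\ge\|x^*\|^2/(32q^2)$. ■

For $\chi\ge6$ and $\varepsilon\to0$, a residual of $\varepsilon(\|x^*\|^2+\|\lambda^*\|^2)$ thus requires $\Omega(\varepsilon^{-1/2})$ gradients and $\Omega(\chi\varepsilon^{-1/2})$ products. Corollary 3.1 attains both counts at once.

**Proposition 4.2** *For every $k\ge1$, there is an instance with $p=0$, $\|A\|=1$, $\chi(A)=\sqrt2$, $\lambda^*=\mathbf 0$ and $f$ separable into blocks of size at most two that has the following property. After at most $k$ proximal evaluations, the output of every scalar-step method satisfies $f(x)=+\infty$ or $\|Ax-b\|\ge\|x^*\|/(2k+2)$.*

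Proof. Let $m=2k+2$, $b=\mathbf 0$ and $(Ax)_i=(x_{2i-1}-x_{2i})/\sqrt2$. Let $f$ be the indicator of

$$\{x:\ x_1=1,\ \ x_{2i}=x_{2i+1}\text{ for }1\le i\le k\}.$$

Then $(\mathbf 1,\mathbf 0)$ is a saddle point. After $j$ proximal evaluations, all available primal vectors are supported on the first $2j$ coordinates, so the output has $x_m=0$. If $f(x)<\infty$, then $\sum_i(Ax)_i=1/\sqrt2$. Hence $\|Ax\|\ge m^{-1/2}=\|x^*\|/m$. ■

## 5 Concluding remarks

Without strong convexity, AP-ALM does not attain the $\mathcal O(1/k^2)$ rate asserted in [3]. When $f$ is separable, a linearized ALM with recalibrated multipliers does attain it, and this order is optimal among scalar-step methods. When the whole objective is separable, the worst-case rate of these methods improves to $\exp(-\Theta(\sqrt k))$ for fixed $\chi\ge4$, and strong convexity cannot make it linear.

These results have limits. The constants are not optimized, and no numerical advantage is claimed. For dense matrices, such as the Gaussian matrices tested in [3], $\chi(A)$ can be very large. The lower bounds are worst-case statements over objectives and dimensions, so they do not exclude linear convergence on a particular problem, and they do not cover coordinatewise stepsizes. The factor $\log\chi$ in Corollary 3.2 remains open.
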